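# Accelerated Variance Reduction for $\ell_1$-Regularized Sums at the Smoothness of the Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing an average of $n$ convex functions plus an $\ell_1$ penalty, with smoothness measured in the $\ell_1$-norm. Let $L$ be the mean of the smoothness constants of the components. Let $T$ be the smoothness constant of their average, which can be $n$ times smaller. The ASGCD theorem of Song, Cui, Xia and Jiang can use $T$ only with full gradients, and later variance-reduced methods reach error $\tilde O(L\|x^*\|_1^2/(nS^2))$ after $S$ passes. We give an algorithm that reaches error
$$\Big(\frac{T}{nS^2}+\frac{L}{nS^3}\Big)\|x^*\|_1^2$$
after $\tilde O(S)$ passes in expectation, with $O(d)$ arithmetic operations per component query in dimension $d$. The smoothness of the components thus appears only in a term of cubic order. The algorithm combines a softened greedy coordinate selection with sampling probabilities measured by Gaussian probes. We also prove that, in high dimension, its query complexity is optimal up to logarithmic factors among all randomized algorithms, for every possible ratio $L/T$.

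## I. INTRODUCTION

Acceleration and sampling are the two standard ways to speed up a first-order method on a large finite sum. Acceleration lowers the number of steps, and sampling lowers the cost of a step. Sampling has a price, however. A full gradient method is governed by the smoothness of the objective, while a sampling method is governed by the smoothness of the individual terms, which may be much worse. This raises a question: how much of this price is necessary?

In this paper we answer the question, up to logarithmic factors, for the problem
$$\min_{x\in\mathbb R^d}\Big\{F(x)=f(x)+\lambda\|x\|_1\Big\},\qquad f=\frac1n\sum_{j=1}^n f_j, \tag{1}$$
where $\lambda\ge0$, each $f_j$ is convex and differentiable, and a minimizer $x^*$ exists. We assume that for all $x,y\in\mathbb R^d$,
$$\|\nabla f_j(x)-\nabla f_j(y)\|_\infty\le L_j\|x-y\|_1,\qquad \|\nabla f(x)-\nabla f(y)\|_\infty\le T\|x-y\|_1, \tag{2}$$
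with known constants, and we put $L=\frac1n\sum_jL_j>0$. A *query* returns $f_j(x)$ and $\nabla f_j(x)$ for one pair $(j,x)$. A *pass* is $n$ queries.

The second condition in (2) is no extra restriction, since it always holds with $T=L$. Conversely, $nf-f_j$ is convex, so the first always holds with $L_j=nT$. We may therefore assume
$$T\le L\le nT.$$
For the Lasso with samples $a_j$, one has $L=\frac1n\sum_j\max_i a_{ji}^2$ and $T=\max_i\frac1n\sum_ja_{ji}^2$. For example, if the samples are nonzero binary vectors and each feature occurs in at most a fraction $p$ of them, then $L=1$ and $T\le p$.

Song, Cui, Xia and Jiang [17] proposed accelerated stochastic greedy coordinate descent (ASGCD) for (1). Their Theorem 2 gives error $\tilde O(\max_jL_j\cdot\|x^*\|_1^2/S^2)$ after $O(S)$ passes. Their Remark 3 allows $T$ in place of $\max_jL_j$ when the batch is the whole data set. The Varag method of Lan, Li and Zhou [12] improves on both bounds. With a $p$-norm prox-function and $\|x^*\|_1\le R$, it reaches error $\epsilon$ with $O(n\log n+\sqrt{nLR^2\log d/\epsilon})$ queries. In Euclidean geometry the first term has been lowered to $n\log\log n$ [18], and a term of the second kind is necessary [20]. To our knowledge, $\tilde O(n+\sqrt{nLR^2/\epsilon})$ is the best previous bound under (2).

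Two other lines of work are close to ours. Cubic rates over the $\ell_1$-ball were recently proved for a single function with *Euclidean* smoothness [13, 14, 16]. That constant can be $d$ times larger than the one in (2). Bounds in terms of the largest Euclidean column norm are known for bilinear matrix games [7, 8], by methods that read rows and columns of an explicit matrix.

We show that the query complexity of (1) is
$$\tilde\Theta\left(n+\sqrt{\frac{nTR^2}{\epsilon}}+n^{2/3}\Big(\frac{LR^2}{\epsilon}\Big)^{1/3}\right).$$
The upper bound (Theorem 2) holds in every dimension. The lower bound (Theorem 3) holds once the dimension is polynomially large. Table I compares the rates. Up to logarithms, the new error is smaller than that of Varag by a factor $\min\{L/T,S\}$, and the saving in queries can reach $\sqrt n$.

TABLE I. ERROR DIVIDED BY $\|x^*\|_1^2$ AFTER $\tilde O(S)$ PASSES.

| Method | Error |
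|---|---|
| ASGCD, one sample per step [17] | $\max_jL_j/S^2$ |
| ASGCD, full batch [17] | $T/S^2$ |
| Varag [12] | $L/(nS^2)$ |
| This paper | $T/(nS^2)+L/(nS^3)$ |

The idea is as follows. Fix a probability vector $w$ on the coordinates. The $w$-weighted trace of a Hessian is linear in the function, so these traces average to at most $T$ over the components, however large the $L_j$ are. Random probes estimate them, and importance sampling then solves problems in the $w$-weighted Euclidean geometry at a cost governed by $T$. This geometry cannot reach coordinates of very small weight, so we add a short greedy step. Only that step pays for $L$.

Notations: $[n]=\{1,\dots,n\}$, $d'=2d+1$ and $\ell=\ln d'>1$. The set $\triangle$ is the probability simplex in $\mathbb R^{d'}$, with vertices $\mathbf e_i$ and center $\mathbf 1/d'$. KL is the Kullback–Leibler divergence, $\circ$ is the entrywise product, and $\mathrm{clip}$ truncates each entry to $[-1,1]$. For $w\in\triangle$, $\|s\|_w^2=\sum_iw_is_i^2$. We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. A convex function $h$ on the whole space is *$M$-smooth* in a norm if $D_h(x,y)\le\frac M2\|x-y\|^2$, which is equivalent to its gradient being $M$-Lipschitz [15, Theorem 2.1.5]. The default norm is $\ell_1$. The symbol $\tilde O$ hides powers of logarithms of $n$, $d$ and $TR^2/\epsilon$ (or $S$).

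## II. THE PROVAR ALGORITHM

This section constructs the subproblem solver, called PRObed VAriance Reduction (PROVAR). Fix a radius $R>0$ and an accuracy $\delta>0$. Write $z\in\mathbb R^{d'}$ as $(z^+,z^-,z_{d'})$ with $z^\pm\in\mathbb R^d$, and define
$$G_j(z)=\frac1\delta\Big[f_j\big(R(z^+-z^-)\big)+\lambda R\sum_{i=1}^{2d}z_i\Big],\qquad G=\frac1n\sum_jG_j. \tag{3}$$
These functions are convex on $\mathbb R^{d'}$ and do not depend on the last coordinate. The function $G_j$ is $\kappa_j$-smooth and $G$ is $\kappa_T$-smooth, where $\kappa_j=L_jR^2/\delta$ and $\kappa_T=TR^2/\delta$. Put $\kappa_L=LR^2/\delta$ and
$$N=\Big\lceil \ell+\sqrt{\ell\kappa_T/n}+\ell(\kappa_L/n)^{1/3}\Big\rceil,\quad \sigma=\frac{N^2}{\ell},\quad \omega=\frac{\ell^2}{N},\quad K=\lceil100\log_2(2nN)\rceil. \tag{4}$$
The choice of $N$ ensures
$$N\ge\ell,\qquad\kappa_T\le n\sigma,\qquad\omega\kappa_L\le n\sigma. \tag{5}$$

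### A. A two-block regularizer and its properties

Let $y\in\mathbb R_+^{d'}$, and let $w\in\triangle$ have positive entries. For $a\in[-1,1]^{d'}$ and $\pi\in\triangle$, define
$$X(a,\pi)=\Big(1-\frac1N\Big)y+\frac1N\Big(w\circ(\mathbf 1+a)+\frac{\ell}{2N}\pi\Big),\qquad \psi(a,\pi)=\frac{\|a\|_w^2}{2\ell}+\frac{\mathrm{KL}(\pi,\mathbf 1/d')}{4N\ell}.$$
The block $a$ adjusts the present weights. The block $\pi$ places a small mass on arbitrary coordinates. Let $\mathcal X$ be the range of $X$, and for $x\in\mathcal X$ let
$$r(x)=\min\{\psi(a,\pi):X(a,\pi)=x\}\ge0.$$
The task of PROVAR is to find $x\in\mathcal X$ such that
$$\langle\nabla G(x),x\rangle\le\min_{z\in\mathcal X}\big\{\langle\nabla G(x),z\rangle+r(z)\big\}+\frac1{4N}. \tag{6}$$
It does so by approximately minimizing $P=G+r$ on $\mathcal X$. We measure gradients in the norm
$$\|s\|_*^2=\|s\|_w^2+\omega\|s\|_\infty^2,$$
and from now on $\|\cdot\|$ denotes its dual norm.

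**Lemma 1.** *The set $\mathcal X\subset\mathbb R_+^{d'}$ is convex and has $\ell_1$-diameter at most $3/N$. In the norm $\|\cdot\|$, the function $r$ is $\sigma$-strongly convex and $G$ is $(\kappa_T+\omega\kappa_L)$-smooth. The minimizer of $\langle s,z\rangle+r(z)$ is $Z(s)=X(a,\pi)$, where*
$$a=\mathrm{clip}(-\ell s/N),\qquad \pi_i\propto\exp(-2\ell^2s_i/N),$$
*and $r(Z(s))=\psi(a,\pi)$.*

Thus $Z(s)$ costs $O(d)$ operations, and (6) can be tested with one pass. The vector $\pi$ is a softened form of greedy coordinate selection.

### B. The property of the probed sampling distribution

Let $\tilde x\in\mathcal X$ be a snapshot point. To *probe at $\tilde x$*, draw independent standard Gaussian vectors $\xi_{\rho,k}\in\mathbb R^{d'}$ for the $K$ scales $\rho\in\{4,2,\dots,2^{3-K}\}$ and for $k\in[K]$. Then compute
$$c_j=\max_{\rho,k}\frac{8}{\rho^2}D_{G_j}\big(\tilde x+\rho\sqrt w\circ\xi_{\rho,k},\,\tilde x\big),\qquad\Lambda_j=\kappa_T+\omega\kappa_j+c_j,\qquad\bar\Lambda=\frac1n\sum_j\Lambda_j. \tag{7}$$
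This takes $O(nK^2)$ queries. Put $\rho_0=2^{2-K}$, and call the probe *good* if
$$D_{G_j}(\tilde x+\sqrt w\circ v,\tilde x)\le\frac{c_j}2\|v\|_2^2\quad\text{for all } j\in[n]\text{ and all } v \text{ with }\rho_0\le\|v\|_2\le4. \tag{8}$$

**Lemma 2** (Probing). *The probe is good with probability at least $1-nK2^{-K/5}$, and $\mathbb E\bar\Lambda\le6K^2n\sigma$.*

We use the SVRG estimator [11] with importance sampling [21]. Draw $j$ with probability $\Lambda_j/(n\bar\Lambda)$ and set
$$\hat g(x)=\nabla G(\tilde x)+\frac{\bar\Lambda}{\Lambda_j}\big(\nabla G_j(x)-\nabla G_j(\tilde x)\big).$$
Condition (8) controls the growth of $G_j$ only as seen from the snapshot. The curvature of $G_j$ at other points may be far larger than $c_j$. The next lemma shows that control from the snapshot is enough.

**Lemma 3** (Variance). *Given a good probe, for every $x\in\mathcal X$ we have $\mathbb E\hat g(x)=\nabla G(x)$ and*
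$$\mathbb E\|\hat g(x)-\nabla G(x)\|_*^2\le16\bar\Lambda D_G(\tilde x,x)+4\bar\Lambda^2\rho_0^2.$$

### C. The probed variance reduction algorithm

---

**Algorithm 1** $x=\mathrm{PROVAR}(y,w)$

1) Set $s=\nabla G(Z(0))$ and $\tilde x=Z(s)$.
2) Repeat the following epoch $K$ times.
   - a) Compute $\nabla G(\tilde x)$ and probe at $\tilde x$. Set $m=\lceil9\bar\Lambda/\sigma\rceil$, $\alpha=1-2^{-1/m}$ and $s_0=s$.
   - b) Write $z_k=Z(s_k)$ and $x_k=(\tilde x+z_k)/2$. For $k=0,\dots,m-1$, draw a fresh index and set $s_{k+1}=(1-\alpha)s_k+\alpha\hat g(x_k)$.
   - c) Replace $s$ by $s_m$, and $\tilde x$ by $\sum_{k=1}^m2\alpha(1-\alpha)^{m-k}x_k$.
3) If $\tilde x$ satisfies (6), output it. Otherwise return to step 1.

---

The weights in step 2(c) sum to one, so all iterates stay in $\mathcal X$. Let $x^\sharp$ minimize $P$, and define
$$B_s(x)=\langle s,x-Z(s)\rangle+r(x)-r(Z(s)),\qquad\Psi=P(\tilde x)-P(x^\sharp)+B_s(x^\sharp).$$
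By strong convexity,
$$B_s(x)\ge\frac\sigma2\|x-Z(s)\|^2. \tag{9}$$

**Lemma 4** (One epoch). *Given the past and a good probe, the value $\Psi^+$ at the end of the epoch satisfies $\mathbb E\Psi^+\le\frac12\Psi+\frac18\bar\Lambda\rho_0^2$.*

**Theorem 1.** *With probability one, PROVAR returns a point of $\mathcal X$ that satisfies (6). It uses $O(nK^3)$ queries in expectation, $O(d)$ arithmetic operations per query, and $O(n+d)$ memory.*

**Remark 1.** Cancelling the variance by coupling each query point to the snapshot is due to Allen-Zhu [1]. The proof of Lemma 4 follows that argument and its non-Euclidean versions [12, 17]. Sampling according to local smoothness appears in [19], and adaptively learned sampling in [22]. The probe (7) is a multiscale relative of randomized trace estimation [10].

## III. THE ASGDP ALGORITHM

We now return to (1). Algorithm 2, accelerated soft greedy descent with probing (ASGDP), halves the error in each phase. Each iteration calls PROVAR and then takes a multiplicative step on $w$.

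---

**Algorithm 2** $\mathrm{ASGDP}(R,\epsilon)$

Set $y=0\in\mathbb R^{d'}$.

**for** $\delta=TR^2/4,\ TR^2/8,\dots$, ending with the first value that is at most $\epsilon$, **do**

1) Define $G$ and $N$ by (3) and (4). Set $y_0=y$ and $w_0=\mathbf 1/d'$.
2) For $k=0,\dots,8N-1$:
   - a) $x=\mathrm{PROVAR}(y_k,w_k)$ and $t=-\ell\,\nabla G(x)/N$;
   - b) $u_i=\max\{t_i,-1\}$, $U=\max_it_i$ and $\gamma=1/(2+2U)$;
   - c) $y_{k+1}=(1-\gamma)y_k+\gamma x$;
   - d) $w_{k+1}\in\triangle$ is given by $w_{k+1,i}\propto w_{k,i}e^{\gamma u_i}$.
3) Let $y$ be the point among $y_0,\dots,y_{8N}$ with the smallest value of $G$.

**end for**

**Output:** $\hat x=R(y^+-y^-)$.

---

Since $t_{d'}=0$, we have $U\ge0$ and $0<\gamma\le\frac12$. When $R\ge\|x^*\|_1$, let
$$z^*=\frac1R\big((x^*)_+,\,(-x^*)_+,\,R-\|x^*\|_1\big)\in\triangle.$$
Then $\delta G(z^*)=F(x^*)$. Also $\delta G(z)\ge F(R(z^+-z^-))$ for all $z\ge0$, so $z^*$ minimizes $G$ on $\mathbb R_+^{d'}$.

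**Lemma 5** (One iteration). *Let $R\ge\|x^*\|_1$ and $\Phi_k=G(y_k)-G(z^*)+\mathrm{KL}(z^*,w_k)/\ell$. If $G(y_k)-G(z^*)\ge1$, then $\Phi_{k+1}\le\Phi_k-\frac1{4N}$.*

This gives the main result.

**Theorem 2.** *Assume that each $f_j$ is convex and that (2) holds.*

*(a) Let $R\ge\|x^*\|_1$, $0<\epsilon\le TR^2/4$ and $\Gamma=\ln(n\ell TR^2/\epsilon)$. With probability one, ASGDP returns $\hat x$ with $F(\hat x)-F(x^*)\le\epsilon$. Its expected number of queries is*
$$O\left(\Gamma^3\left[n\ell\,\Gamma+\sqrt{\frac{n\ell\,TR^2}{\epsilon}}+\ell\, n^{2/3}\Big(\frac{LR^2}{\epsilon}\Big)^{1/3}\right]\right). \tag{10}$$

*(b) Let $S\ge1$. Without any bound on $\|x^*\|_1$, one can find, with $\tilde O(nS)$ expected queries, a point $\hat x$ that satisfies with probability one*
$$F(\hat x)-F(x^*)\le\Big(\frac{T}{nS^2}+\frac{L}{nS^3}\Big)\|x^*\|_1^2. \tag{11}$$

*In both cases the method uses $O(d)$ arithmetic operations per query and $O(n+d)$ memory.*

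Taking $L_j=nT$ removes every quantitative assumption on the components.

**Corollary 1.** *If the $f_j$ are convex and their average is $T$-smooth, then $\tilde O(n\kappa^{1/3}+\sqrt{n\kappa})$ queries suffice, where $\kappa=TR^2/\epsilon\ge4$.*

Under this assumption, both [17] and [12] give $\tilde O(n\sqrt\kappa)$.

**Remark 2.** The damping factor $\gamma$ adapts the momentum damping of [4], which [6] combined with an entropic proximal scheme. Analyzing multiplicative steps in the local norm $\|\cdot\|_w$ is standard; see [7, 8].

**Remark 3.** When $L=O(T)$, the bound (10) has the same polynomial order as that of Varag, with more logarithmic factors. Theorem 3 shows that no polynomial gain is possible in that case. The iterates of ASGDP are not sparse, and the probes use (2) on all of $\mathbb R^d$, as assumed in [17].

## IV. LOWER BOUNDS

We now show that all three terms of (10) are needed. No span condition is imposed on the algorithm, and it may query anywhere in $\mathbb R^d$.

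**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $0<T\le L\le nT$, $0<\epsilon\le TR^2/4$ and $d\ge C(nTR^2/\epsilon)^3$. Consider the instances of (1) with $\lambda=0$ that satisfy (2) with all $L_j=L$ and have a minimizer of $\ell_1$-norm at most $R$. Suppose a randomized algorithm makes at most $Q$ queries and, on each such instance, has error at most $\epsilon$ with probability at least $2/3$. Then*
$$Q\ge c\left(n+\frac{\sqrt{nTR^2/\epsilon}}{\ln(TR^2/\epsilon)}+n^{2/3}\Big(\frac{LR^2}\epsilon\Big)^{1/3}\right).$$

By Markov's inequality, ASGDP stopped at three times the bound (10) is such an algorithm. Theorems 2 and 3 therefore match up to logarithmic factors.

For the second term we use local smoothing of a maximum and a reduction from the cube, in the manner of Guzmán and Nemirovski [9]. A counting argument handles randomization, in the spirit of the information bounds of [3]. For the third term we scatter the links of a chain among the components, as [5] does for a maximum of functions.

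## APPENDIX

### A. Proofs for Section II

*Proof of Lemma 1.* The map $X$ is affine and takes nonnegative values. Its range has $\ell_1$-diameter at most $(2+\ell/N)/N\le3/N$.

For $v=(a,\pi)$, put $|v|^2=\frac1\ell\|a\|_w^2+\frac1{4N\ell}\|\pi\|_1^2$. By Pinsker's inequality, $\psi$ is $1$-strongly convex in this norm. For any $s$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\langle s,X(v)-X(v')\rangle&\le\frac1N\|s\|_w\|a-a'\|_w+\frac{\ell}{2N^2}\|s\|_\infty\|\pi-\pi'\|_1\\&\le\Big(\frac{\ell}{N^2}\|s\|_w^2+\frac{\ell^3}{N^3}\|s\|_\infty^2\Big)^{1/2}|v-v'|=\sigma^{-1/2}\|s\|_*|v-v'|.\end{aligned}$$
Hence $\sigma\|X(v)-X(v')\|^2\le|v-v'|^2$. If $v$ and $v'$ attain $r(x)$ and $r(x')$, then for $\theta\in[0,1]$,
$$r(\theta x+(1-\theta)x')\le\psi(\theta v+(1-\theta)v')\le\theta r(x)+(1-\theta)r(x')-\frac\sigma2\theta(1-\theta)\|x-x'\|^2.$$

Next, $\|s\|_*^2\le(1+\omega)\|s\|_\infty^2$, so by duality $\|h\|_1^2\le(1+\omega)\|h\|^2$. Thus $G$ is smooth in $\|\cdot\|$ with constant $(1+\omega)\kappa_T\le\kappa_T+\omega\kappa_L$.

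Finally, minimizing $\langle s,z\rangle+r(z)$ is the same as minimizing $\langle s,X(v)\rangle+\psi(v)$. This splits into scalar quadratics in the $a_i$ and an entropy problem in $\pi$, whose solutions are as stated. □

*Proof of Lemma 2.* Fix $j$ and $\rho$, and let $H(\xi)=D_{G_j}(\tilde x+\rho\sqrt w\circ\xi,\tilde x)$. This function is convex and nonnegative. Let $\xi^*$ maximize it on the Euclidean unit ball, and let $b=\nabla H(\xi^*)$. Then
$$H(\xi)\ge H(\xi^*)+\langle b,\xi\rangle-\|b\|_2.$$
A standard Gaussian $\xi$ satisfies $\langle b,\xi\rangle\ge\|b\|_2$ with probability at least $0.15$. So, except with probability $0.85^K\le2^{-K/5}$, one of the $K$ draws has $H(\xi)\ge H(\xi^*)$. In that case $H(\xi^*)\le c_j\rho^2/8$.

Take a union bound over the $nK$ pairs $(j,\rho)$. For every $v$ in (8), some scale $\rho$ lies in $[\|v\|_2,2\|v\|_2]$. The left side of (8) is then at most $c_j\rho^2/8\le c_j\|v\|_2^2/2$. This proves the first claim.

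For the second claim, add the coordinates of $\zeta=\rho\sqrt w\circ\xi$ to $\tilde x$ one at a time. Each is centered and independent of the earlier ones. By smoothness, adding coordinate $i$ raises the expectation of $G$ by at most $\kappa_T\rho^2w_i/2$. Therefore
$$\mathbb E\,\frac1n\sum_jD_{G_j}(\tilde x+\zeta,\tilde x)=\mathbb EG(\tilde x+\zeta)-G(\tilde x)\le\frac{\kappa_T\rho^2}2.$$
Bounding the maximum in (7) by the sum of its $K^2$ nonnegative terms gives $\mathbb E\frac1n\sum_jc_j\le4K^2\kappa_T$. By (5), $\mathbb E\bar\Lambda\le(2+4K^2)n\sigma\le6K^2n\sigma$. □

*Proof of Lemma 3.* Unbiasedness is immediate. Put $\phi_j=\nabla G_j(x)-\nabla G_j(\tilde x)$ and $D_j=D_{G_j}(\tilde x,x)$. The tangent plane of $G_j$ at $x$ lies below $G_j$, so for every $\zeta$,
$$\langle\phi_j,\zeta\rangle-D_j\le D_{G_j}(\tilde x+\zeta,\tilde x). \tag{A.1}$$
The right side is at most $\kappa_j\|\zeta\|_1^2/2$. Optimizing over $\zeta$ gives $\|\phi_j\|_\infty^2\le2\kappa_jD_j$, and hence $\omega\|\phi_j\|_\infty^2\le2\Lambda_jD_j$.

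Let $\theta=\|\phi_j\|_w/\Lambda_j$. By the diameter bound, $\|\phi_j\|_w\le\|\phi_j\|_\infty\le3\kappa_j/N\le3\omega\kappa_j$, so $\theta\le3$. There are two cases.

- If $\theta<\rho_0$, then $\|\phi_j\|_w^2\le\Lambda_j^2\rho_0^2$.
- If $\theta\ge\rho_0$, take $\zeta=\sqrt w\circ v$ with $v=\sqrt w\circ\phi_j/\Lambda_j$, so that $\|v\|_2=\theta$. Then (A.1) and (8) give $\Lambda_j\theta^2-D_j\le\Lambda_j\theta^2/2$, that is, $\|\phi_j\|_w^2\le2\Lambda_jD_j$.

In both cases $\|\phi_j\|_*^2\le4\Lambda_jD_j+\Lambda_j^2\rho_0^2$. Consequently
$$\mathbb E\Big\|\frac{\bar\Lambda}{\Lambda_j}\phi_j\Big\|_*^2=\frac{\bar\Lambda}n\sum_j\frac{\|\phi_j\|_*^2}{\Lambda_j}\le4\bar\Lambda D_G(\tilde x,x)+\bar\Lambda^2\rho_0^2.$$
In any norm, centering a random vector increases its second moment by a factor of at most four. □

*Proof of Lemma 4.* Fix $k$, and write $g=\nabla G(x_k)$, $\hat g=\hat g(x_k)$, $h=z_{k+1}-z_k$ and $b_k=B_{s_k}(x^\sharp)$. The function
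$$x\mapsto\alpha\big(\langle\hat g,x\rangle+r(x)\big)+(1-\alpha)B_{s_k}(x)-B_{s_{k+1}}(x)$$
is constant on $\mathcal X$. Compare its values at $z_{k+1}$ and $x^\sharp$. Using (9) and $(1-\alpha)/\alpha=1/(2^{1/m}-1)\ge m$, we get
$$\langle\hat g,z_{k+1}-x^\sharp\rangle+r(z_{k+1})-r(x^\sharp)\le\frac{(1-\alpha)b_k-b_{k+1}}\alpha-\frac{m\sigma}2\|h\|^2. \tag{A.2}$$

We have $x_{k+1}-x_k=h/2$ and $x^\sharp-z_k=(\tilde x-x_k)+(x^\sharp-x_k)$. Also $G$ is $\bar\Lambda$-smooth in $\|\cdot\|$ by Lemma 1. Smoothness and convexity therefore give
$$\begin{aligned}2G(x_{k+1})&\le2G(x_k)+\langle g,h\rangle+\tfrac14\bar\Lambda\|h\|^2,\\2G(x_k)+\langle g,x^\sharp-z_k\rangle&\le G(\tilde x)-D_G(\tilde x,x_k)+G(x^\sharp),\\2r(x_{k+1})&\le r(\tilde x)+r(z_{k+1}).\end{aligned}$$
Add these three inequalities to (A.2) and use $m\sigma\ge9\bar\Lambda$:
$$\begin{aligned}2P(x_{k+1})\le{}&P(\tilde x)+P(x^\sharp)+\frac{(1-\alpha)b_k-b_{k+1}}\alpha+\langle g-\hat g,z_k-x^\sharp\rangle\\&+\langle g-\hat g,h\rangle-4\bar\Lambda\|h\|^2-D_G(\tilde x,x_k).\end{aligned}$$
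The last term of the first line has conditional mean zero. The second line is at most $\|g-\hat g\|_*^2/(16\bar\Lambda)-D_G(\tilde x,x_k)$. By Lemma 3, its conditional mean is at most $\bar\Lambda\rho_0^2/4$. Hence
$$2\,\mathbb E\big[P(x_{k+1})-P(x^\sharp)\big]\le P(\tilde x)-P(x^\sharp)+\frac{\bar\Lambda\rho_0^2}4+\frac{\mathbb E[(1-\alpha)b_k-b_{k+1}]}\alpha.$$
Multiply by $\alpha(1-\alpha)^{m-1-k}$ and sum over $k=0,\dots,m-1$. These multipliers sum to $\frac12$, and the last terms telescope to $\frac12b_0-\mathbb Eb_m$. Convexity of $P$, applied to step 2(c), finishes the proof. □

*Proof of Theorem 1.* We show that one execution of steps 1–3 succeeds with probability at least $1/2$.

After step 1, with $x^\circ=Z(0)$, the diameter bound and (5) give
$$\Psi=G(\tilde x)-G(x^\sharp)+\langle s,x^\sharp-\tilde x\rangle=D_G(\tilde x,x^\circ)-D_G(x^\sharp,x^\circ)\le\frac{9\kappa_T}{2N^2}\le5n.$$
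Let $\Psi_i\ge0$ be the value after $i$ epochs, and let $I_i$ be the indicator that the first $i$ probes are good. By Lemmas 2 and 4,
$$\mathbb E[\Psi_{i+1}I_{i+1}]\le\tfrac12\mathbb E[\Psi_iI_i]+\tfrac34K^2n\sigma\rho_0^2.$$
Since $N\ge2$, we have $K\ge200$ and thus $K^2\le2^{K/10}$. Also $2^K\ge(2nN)^{100}$. Therefore
$$\mathbb E[\Psi_KI_K]\le5n2^{-K}+24K^2nN^24^{-K}\le\frac1{128nN},\qquad\Pr(I_K=0)\le nK^22^{-K/5}\le\frac14.$$
By Markov's inequality, with probability at least $1/2$ the final snapshot $x$ satisfies $P(x)-P(x^\sharp)\le1/(32nN)$.

For such an $x$, put $g=\nabla G(x)$, $z=Z(g)$ and $\theta=1/(4n)$. By Lemma 1 and (5), $G$ is $2n\sigma$-smooth in $\|\cdot\|$. Together with (9), this gives
$$P(x^\sharp)\le P(x+\theta(z-x))\le P(x)-\theta B_g(x)+n\sigma\theta^2\|z-x\|^2\le P(x)-\frac{B_g(x)}{8n}.$$
Thus $B_g(x)\le1/(4N)$. This implies (6), because $r(x)\ge0$.

An epoch uses $O(nK^2+m)$ queries, and $\mathbb Em=O(nK^2)$ by Lemma 2. One execution therefore costs $O(nK^3)$ queries in expectation. Executions are independent and identically distributed, so the expected total is at most twice this.

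The Gaussian vectors can be processed one at a time, and $\nabla G_j(\tilde x)$ can be recomputed when needed. Indices can be drawn from an alias table built in $O(n)$ time per epoch. This gives the arithmetic and memory bounds, where elementary functions and scalar random draws have unit cost. □

### B. Proof of Theorem 2

*1) One-iteration analysis.*

*Proof of Lemma 5.* Write $y=y_k$, $w=w_k$ and $g=\nabla G(x)$. Let $a=\mathrm{clip}(t)$, and choose $i^*$ with $t_{i^*}=U$. We first check that for every $i$,
$$\tfrac12a_i^2-t_i(1+a_i)\le-u_i-\gamma u_i^2. \tag{A.3}$$

- If $t_i<-1$, this reads $\frac12\le1-\gamma$.
- If $|t_i|\le1$, it reads $-t_i-\frac12t_i^2\le-t_i-\gamma t_i^2$.
- If $t_i>1$, the left side is $\frac12-2t_i\le-\frac32t_i$. The right side is at least $-\frac32t_i$, since $\gamma t_i\le\frac12$.

Let $\bar z=(1-\frac1N)y+\frac1Nz^*$. Then
$$\begin{aligned}G(x)-G(y)+\frac{G(y)-G(z^*)}N&\overset{①}{\le}\langle g,x-\bar z\rangle\\&\overset{②}{\le}\langle g,X(a,\mathbf e_{i^*})-\bar z\rangle+\psi(a,\mathbf e_{i^*})+\frac1{4N}\\&=\frac1\ell\Big[\langle t,z^*\rangle+\sum_iw_i\big(\tfrac12a_i^2-t_i(1+a_i)\big)\Big]+\frac{1-U}{2N}\\&\overset{③}{\le}\frac1\ell\Big[\langle u,z^*-w\rangle-\gamma\|u\|_w^2\Big]+\frac{1-U}{2N},\end{aligned}$$
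where ① is convexity, ② is (6), and ③ uses (A.3) and $t\le u$.

Since $|\gamma u_i|\le\frac12$, we have $e^{\gamma u_i}\le1+\gamma u_i+\gamma^2u_i^2$. Hence
$$\mathrm{KL}(z^*,w)-\mathrm{KL}(z^*,w_{k+1})=\gamma\langle u,z^*\rangle-\ln\sum_iw_ie^{\gamma u_i}\ge\gamma\Big[\langle u,z^*-w\rangle-\gamma\|u\|_w^2\Big].$$
Convexity also gives $G(y_{k+1})-G(y)\le\gamma(G(x)-G(y))$. Combining these three bounds,
$$\Phi_{k+1}-\Phi_k\le\gamma\Big(\frac{1-U}{2N}-\frac{G(y)-G(z^*)}N\Big)\le-\gamma\,\frac{1+U}{2N}=-\frac1{4N}.\qquad\square$$

*2) Proof of part (a).* Optimality gives $\|\nabla f(x^*)\|_\infty\le\lambda$. As in [17], it follows that
$$F(0)-F(x^*)\le-\langle\nabla f(x^*),x^*\rangle+\frac T2\|x^*\|_1^2-\lambda\|x^*\|_1\le\frac T2\|x^*\|_1^2. \tag{A.4}$$
So the first phase starts with $G(y_0)-G(z^*)\le2$.

Suppose a phase starts with this bound. Then $\Phi_0\le3$, because $\mathrm{KL}(z^*,w_0)\le\ell$. Either some $k<8N$ has $G(y_k)-G(z^*)<1$, or Lemma 5 gives $\Phi_{8N}\le1$. In both cases the phase ends with $G(y)-G(z^*)\le1$. Halving $\delta$ doubles $G$, so the next phase again starts with a gap of at most $2$. After the last phase,
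$$F(\hat x)-F(x^*)\le\delta\big(G(y)-G(z^*)\big)\le\epsilon.$$

By Theorem 1, a phase costs $O(nNK^3)$ expected queries. In every phase $\delta>\epsilon/2$, and $L\le nT$, so $K=O(\Gamma)$. There are $O(\Gamma)$ phases, and the last two terms of $N$ in (4) grow geometrically from phase to phase. Summing gives (10). This cost bound does not use the assumption $R\ge\|x^*\|_1$. □

*3) Proof of part (b).* Let $\eta=T/(nS^2)+L/(nS^3)$, and compute $g_0=(\|\nabla f(0)\|_\infty-\lambda)_+$ with one pass. Convexity gives the first inequality below. Smoothness and $\|\nabla f(x^*)\|_\infty\le\lambda$ give the second:
$$F(0)-F(x^*)\le g_0\|x^*\|_1,\qquad g_0\le T\|x^*\|_1.$$
If $g_0=0$ or $\eta\ge T$, return $0$. This point satisfies (11), by the first inequality or by (A.4).

Otherwise, run $\mathrm{ASGDP}(R_i,\eta R_i^2/4)$ for $R_i=2^ig_0/T$ and $0\le i\le\lceil\log_2(T/\eta)\rceil$. Return the point with the smallest value of $F$ among the outputs and $0$. If $\|x^*\|_1\ge g_0/\eta$, the point $0$ satisfies (11). If not, some $R_i$ lies in $[\|x^*\|_1,2\|x^*\|_1]$, and the output of that run satisfies (11) by part (a).

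There are $O(\log(2nS))$ runs. In each of them, $TR^2/\epsilon=4T/\eta\le4nS^2$ and $LR^2/\epsilon=4L/\eta\le4nS^3$. By (10), the total expected cost is $\tilde O(nS)$. □

### C. Proof of Theorem 3

Symbols introduced here are local to this part, and now $\kappa_T=TR^2/\epsilon$ and $\kappa_L=LR^2/\epsilon$. It suffices to prove each of the three terms separately.

Consider a hard family with smoothness constants $T_0$ and $L_0$, radius $R_0$ and accuracy $\epsilon_0$. The rescaling $f_j\mapsto(\epsilon/\epsilon_0)f_j(R_0\,\cdot/R)$ makes it admissible whenever
$$T_0R_0^2/\epsilon_0\le\kappa_T,\qquad L_0R_0^2/\epsilon_0\le\kappa_L. \tag{A.5}$$
Unused coordinates may be appended freely.

*1) The first term.* Draw $J\in[n]$ and a sign $\varsigma$ uniformly and independently. Let
$$f_j(x)=\tfrac T2x_1^2-\mathbb 1[j=J]\,\varsigma nTRx_1.$$
The error at $x$ is $\frac T2(x_1-\varsigma R)^2$, so an $\epsilon$-solution determines $\varsigma$. The answers do not depend on $(J,\varsigma)$ until $J$ is queried. The success probability is thus at most $\frac12+Q/n$, which forces $Q\ge n/6$.

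*2) The second term.* Let $q\ge2$ be an integer, $M=36q$ and $k=\lceil C_0q\ln q\rceil$. The absolute constant $C_0$ is chosen so that $k\ge3$ and $(kM)^q\le2^k$. With $p=1+1/\ln k$, define on $\mathbb R^k$
$$\varphi(v)=\max_{\|\pi\|_1\le1}\Big\{\langle\pi,v\rangle-\tfrac12\|\pi\|_p^2\Big\}.$$
Then $\varphi\ge0$, $\varphi(0)=0$ and $\varphi(v)\ge\|v\|_\infty-\frac12$. The function $\frac12\|\pi\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [2], and $\|\pi\|_1\le e\|\pi\|_p$. By conjugacy, $\varphi$ is $(e^2\ln k)$-smooth in $\|\cdot\|_\infty$, and its gradient is the maximizer $\pi$.

*Locality.* The maximizer is supported on $A(v)=\{i:|v_i|\ge\|v\|_\infty-2\}$. To see this, suppose $\pi_i\ne0$ for some $i\notin A(v)$. Move the mass $|\pi_i|$, with the appropriate sign, to a coordinate where $|v|$ is largest. The linear term gains more than $2|\pi_i|$. The penalty, which is $1$-Lipschitz in $\ell_1$ on the ball, grows by at most $2|\pi_i|$. This contradicts maximality. So $A(v)$ and the entries of $v$ on it determine $\varphi(v)$ and $\nabla\varphi(v)$.

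*Counting.* Consider a deterministic procedure that queries $\varphi(\cdot-b)$ at points $v^1,\dots,v^q$ and outputs $\hat b$. We claim that $\|\hat b-b\|_\infty\le q$ for at most a fraction $2^{-k}$ of all $b\in[M]^k$. Encode each such $b$ as follows.

- For each $t\in[q]$, record an index $i$ attaining $V_t=\|v^t-b\|_\infty$, together with $b_i$. There are $kM$ choices for each $t$.
- For each $i$ that lies in some $A(v^t-b)$, record the first such $t$. Also record the rank of $b_i$ among the integers $b'$ with $|v_i^t-b'|\in[V_t-2,V_t]$, of which there are at most six.
- For every other $i$, record the rank of $b_i$ among the at most $2q+1$ integers within distance $q$ of $\hat b_i$.

A decoder can replay the procedure from this code. At step $t$ it knows $v^t$, recovers $V_t$ and the newly recorded entries, and tests the earlier entries for membership in $A(v^t-b)$. By locality it can then compute the answer. At the end it knows $\hat b$ and recovers the remaining entries. The code is therefore injective, and the number of such $b$ is at most
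$$(kM)^q(8q+1)^k\le(18q)^k=2^{-k}M^k.$$

*The instance.* Let $h\in[nk,2nk)$ be a power of two. Let $H$ consist of $nk$ rows of a $\pm1$ Hadamard matrix of order $h$, and split it into blocks $H_1,\dots,H_n$ of $k$ rows each. Draw $b^1,\dots,b^n\in[M]^k$ independently and uniformly, and set
$$f_j(x)=\varphi(H_jx-b^j).$$
Since $\|H_jx\|_\infty\le\|x\|_1$, we may take $T_0=L_0=e^2\ln k$. Let $\mathbf b$ be the concatenation of the $b^j$. The point $x^*=H^\top\mathbf b/h$ satisfies $f(x^*)=0$ and
$$\|x^*\|_1\le\sqrt h\,\|x^*\|_2=\|\mathbf b\|_2\le M\sqrt{nk}=:R_0.$$

Suppose $Q\le nq/4$, and let $\hat x$ be the output. Let $E_j$ be the event that $f_j$ is queried at most $q$ times and $\|H_j\hat x-b^j\|_\infty\le q$. Fix the random seed and all blocks other than $b^j$, and stop the algorithm if it attempts a $(q+1)$-st query to $f_j$. Padding with dummy queries if needed, the counting claim gives $\Pr(E_j)\le2^{-k}\le1/8$.

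By Markov's inequality, with probability at least $1/2$ at most $n/4$ of the events $E_j$ occur. At most $n/4$ components are queried more than $q$ times. So, with probability at least $1/2$, at least half of the components have $f_j(\hat x)\ge q-\frac12$. The error then exceeds $\epsilon_0=q/4$.

We have $T_0R_0^2/\epsilon_0\le C_1nq^2\ln^2q$ for an absolute constant $C_1\ge1$. Choose
$$q=\Big\lfloor\sqrt{\kappa_T/(C_1n)}\,\big/\ln\kappa_T\Big\rfloor.$$
If $q\ge2$, then (A.5) holds and $h\le d$, so $Q>nq/4$. If $q<2$, the second term of the theorem is $O(n)$ and is covered by the first.

*3) The third term.* Let $N=\lfloor(\kappa_L/(1152n))^{1/3}\rfloor$. If $N=0$, the third term is $O(n)$, so assume $N\ge1$. Put
$$\eta=\frac1{64nN^3},\qquad\beta(x)=\sqrt{1+\eta^2\|x\|_2^2}.$$
Draw distinct coordinates $i_1,\dots,i_N\in[d]$ uniformly. Independently, draw independent uniform indices $J_1,\dots,J_N\in[n]$. Let $u_1(x)=4N-x_{i_1}$, and $u_t(x)=x_{i_{t-1}}-x_{i_t}$ for $t\ge2$. Define
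$$\chi_t=\tfrac12(u_t-\beta)_+^2,\qquad f_j(x)=n\Big[\sum_{t:J_t=j}\chi_t(x)+N\eta\|x\|_2^2\Big].$$
Then $f(x)=\sum_t\chi_t(x)+nN\eta\|x\|_2^2$.

*Convexity and smoothness.* Along any line, $u_t-\beta$ is strictly concave. So $\chi_t$ is continuously differentiable, and along a line it is twice differentiable except at two points at most. Where $u_t>\beta$,
$$\nabla^2\chi_t=(\nabla u_t-\nabla\beta)(\nabla u_t-\nabla\beta)^\top-(u_t-\beta)\nabla^2\beta.$$
We have $\|\nabla\beta\|_2\le\eta$, $0\preceq\nabla^2\beta\preceq(\eta^2/\beta)I$ and $u_t\le2\beta/\eta$. Thus $\nabla^2\chi_t\succeq-2\eta I$, and every $f_j$ is convex.

Since $\sum_t\langle\nabla u_t,v\rangle^2\le4\|v\|_2^2$, the second derivative of $f$ in a direction $v$ is at most
$$(8+2N\eta^2+2nN\eta)\|v\|_2^2\le9\|v\|_1^2.$$
We may therefore take $T_0=9$ and $L_0=9n$.

*Radius and error.* At $\bar x=4N\sum_t\mathbf e_{i_t}$ all the $\chi_t$ vanish, and $f(\bar x)=nN\eta\|\bar x\|_2^2=N/4$. The function $f$ is coercive, convex, and even in each coordinate outside $\{i_1,\dots,i_N\}$. So it has a minimizer $x^*$ supported on that set. From $f(x^*)\le f(\bar x)$ we get $\|x^*\|_2\le\|\bar x\|_2$. Hence $\|x^*\|_1\le4N^2=:R_0$.

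Call a coordinate $i$ *large at $x$* if $|x_i|>\beta(x)/2$. At most $4/\eta^2$ coordinates are large at any point. Suppose $i_N$ is not large at $x$.

- If $\beta(x)\le2$, then $\sum_t(u_t-\beta)\ge4N-1-2N\ge N$. By Cauchy–Schwarz, $\sum_t\chi_t\ge N/2$.
- If $\beta(x)>2$, then $nN\eta\|x\|_2^2>3nN/\eta>N/2$.

In both cases the error is at least $N/4$, which exceeds $\epsilon_0=N/8$. Moreover, $L_0R_0^2/\epsilon_0=1152nN^3\le\kappa_L$ and $T_0R_0^2/\epsilon_0\le\kappa_L/n\le\kappa_T$. So (A.5) holds.

*Progress of the algorithm.* Suppose $Q\le nN/16$. Run the algorithm against a simulated oracle that keeps a counter $t$, initially $0$. On a query $(j,x)$, the oracle first increases $t$ by one if $t<N$ and $j=J_{t+1}$. It then answers for $f_j$ with all terms $\chi_s$, $s>t$, deleted.

Let $t$ be the counter before a query, and suppose none of $i_{t+1},\dots,i_N$ is large at the query point. Then each $\chi_s$ with $s\ge t+2$ has zero value and zero gradient there. The term $\chi_{t+1}$ is included whenever it belongs to $f_j$. So the simulated answer equals the true one.

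Condition on the seed, on all the $J_s$, and on $i_1,\dots,i_t$. While the counter equals $t$, the points chosen in the simulated run are then fixed, and the later coordinates are uniform among those remaining. Take a union bound over the queries and the output. The probability that a later coordinate is ever large is at most
$$\frac{(Q+1)N\cdot4\eta^{-2}}{d-N}=O\Big(\frac{n^3N^8}{d}\Big).$$
Since $N^3\le\kappa_T$, this is at most $1/20$ when $C$ is large enough.

Finally, from the time the counter becomes $t$ until its next increase, the queried indices follow a sequence that does not depend on $J_{t+1}$. So this increase comes within $n/8$ queries with probability at most $1/8$. If the counter reaches $N$ within $nN/16$ queries, at least $N/2$ of the increases are this fast. By Markov's inequality, this has probability at most $1/4$.

Hence, with probability at least $7/10$, the simulated and true runs coincide and $i_N$ is not large at the output. The algorithm then fails. This proves $Q>nN/16$, which is at least a constant multiple of $n^{2/3}\kappa_L^{1/3}$. □
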